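# CONVERGENCE OF A SUBSET OF THE BICONJUGATE GRADIENT ITERATES FOR OPERATORS WITH ONE SMALL SPECTRAL CLUSTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical error bounds for the biconjugate gradient method (BCG) and its composite step variant contain quantities generated by the Lanczos process, and do not by themselves imply convergence. We prove a deterministic convergence theorem, in exact arithmetic, which is free of such quantities. Let $A$ be a bounded invertible operator on a Hilbert space. Suppose that its spectrum, apart from isolated eigenvalues of finite multiplicity, lies within distance $\rho<1/C$ of 1, where $C$ is a large absolute constant. Then $\liminf\|r_k\|^{1/k}\le C\rho$ for every shadow vector which hides none of those eigenvalues and for which the Lanczos process does not terminate. For compact perturbations of the identity, this gives superlinear convergence of a subsequence under the same two conditions. For matrices with $\|I-A\|\le\rho<1/C$, we give a dimension-free bound on the wait for a good iterate, in which near breakdown enters only logarithmically. The proof also shows that at every individual point of analyticity of a function meromorphic in the plane and analytic at 0, some subsequence of its diagonal Padé approximants converges to it.

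**Key words.** Biconjugate Gradients, Composite Steps, Nonsymmetric Linear Systems, Padé Approximation.

**AMS(MOS) subject classifications.** 65F10, 65J10, 41A21

## 1. Introduction.

This paper concerns the convergence of the biconjugate gradient method for the equation

$$Ax=r_0, \tag{1}$$

where $A$ is a nonsingular matrix, or a bounded invertible operator on a Hilbert space. Any preconditioner is taken to be part of $A$. The method depends on a second starting vector $\tilde r_0$, the shadow vector.

Bank and Chan [2] proposed to deal with the erratic behavior of BCG by computing only some of its iterates. They proved that these iterates are nearly best approximations, provided that an inf-sup condition holds on the two Krylov subspaces. For nonsymmetric $A$ they verified this condition only in norms built from the Lanczos process, whose relation to the given norm is not controlled. The bounds of Freund and Nachtigal [6] for QMR, and of Tong and Ye [17] for BCG, likewise contain factors which are known only after the process has been run. The basic question behind the composite step method thus remains: is there always a convergent subset of the iterates to select?

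The question is not trivial even when $\|I-A\|$ is tiny, because the shadow vector can make the recurrence coefficients essentially arbitrary for many steps [8]; see also [5]. Exact breakdown is avoided generically [10], but that gives no estimate. When $I-A$ is compact, GMRES converges superlinearly [13]. We know of no published counterpart for BCG with a general shadow vector.

We answer the question affirmatively when the spectrum consists of one small cluster together with outlying eigenvalues. We assume only that the Lanczos process does not terminate and that no outlier is hidden from the shadow vector. Nothing is assumed about the size of the pivots or the conditioning of the Lanczos vectors. In particular, under these hypotheses and in the absence of serious breakdown, the composite step method of [2] reaches every tolerance.

In section 2, we recall the relation between BCG and diagonal Padé approximation, where the closest earlier work is found. The theorems of Nuttall [15] and Pommerenke [16] give convergence outside small exceptional sets. They say nothing about a prescribed point, and (1) corresponds to one prescribed point. The full sequence of approximants can be unbounded at every nonzero point, even for an entire function [18]. Baker, Gammel and Wills [1] conjectured that a subsequence converges locally uniformly in the disc of meromorphy, and this was disproved by Lubinsky [12] and Buslaev [4]. Positive results are known if the approximants are assumed to have no poles in the region [7], if the Taylor coefficients decay very fast [11], or if the tridiagonal matrix is bounded [3]. None of these assumptions is available here.

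In section 3, we study composite steps of arbitrary length. We show that a long step which reduces the error on a whole circle of shifted systems contains a much shorter step with the same property. In section 4, we repeat this while contracting the circle onto the system (1). Counting poles by comparing the errors of two approximants is a classical device, and our use of bisection resembles the proof of the Rademacher–Menshov inequality. The main point is that a short step forces few poles, and few poles make the next contraction cheap, so that the losses are summable.

In section 5, we prove the convergence theorem (Theorem 5.2), its dimension-free form for matrices (Theorem 5.4), and the result on Padé approximants (Theorem 5.5). In section 6, we show that one must pass to a subsequence, that the cluster must be small, and that two clusters are not allowed.

All results are for exact arithmetic. Our constant $C$ is very large and we have not tried to reduce it. Its size does not matter for the superlinear result.

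## 2. The Biconjugate Gradient Algorithm in Relation to Padé Approximation.

Real spaces are complexified, and $\langle\cdot,\cdot\rangle$ is linear in its second argument. Let $K=I-A$ and $x_0=0$. For a polynomial $q$, let $\mathcal L(q)=\langle\tilde r_0,q(K)r_0\rangle$. Put $\mu_i=\mathcal L(z^i)$ and

$$f(z)=\langle\tilde r_0,(z-K)^{-1}r_0\rangle=\sum_{i\ge0}\mu_iz^{-i-1}. \tag{2}$$

We use the following standard facts [9], [14]. Let $0=n_0<n_1<\cdots$ be the orders $n$ for which the matrix $(\mu_{i+j})_{0\le i,j<n}$ is nonsingular. There is a unique monic polynomial $Q_j$ of degree $n_j$ with $\mathcal L(z^iQ_j)=0$ for $i<n_j$. If $P_j$ is the polynomial part of $Q_jf$, then

$$R_j=Q_jf-P_j=\sum_{i\ge0}\mathcal L(z^iQ_j)\,z^{-i-1} \tag{3}$$

has a zero of exact order $n_{j+1}$ at infinity. The sequence $(n_j)$ is finite if and only if $f$ is rational, and we then say that the Lanczos process *terminates*. In that case the last $R_j$ is zero, and we put $n_{j+1}=\infty$.

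We call $k=n_j$ a *computed index* if $Q_j(1)\ne0$. The BCG iterate $x_k$ then exists, and

$$r_k=\frac{Q_j(K)r_0}{Q_j(1)},\qquad \langle\tilde r_0,x-x_k\rangle=\epsilon_j(1),\qquad\text{where }\ \epsilon_j=f-\frac{P_j}{Q_j}=\frac{R_j}{Q_j}. \tag{4}$$

All statements about $r_k$ refer to computed indices.

If there is no serious breakdown, as is assumed in [2], then $n_j=j$. The computed indices are then those for which the Lanczos tridiagonal matrix is nonsingular. The algorithm of [2, section 5] skips such an index only in favor of the next one, and only if the next residual is no larger. Our estimates therefore apply to that algorithm with a delay of at most one index. If there are serious breakdowns, (4) describes the iterates of the look-ahead method.

Put $Q_{-1}=0$, $P_{-1}=-1$, $R_{-1}=1$ and $\epsilon_{-1}=\infty$. A *composite step* is a pair $(a,b)$ with $-1\le a<b$. We associate with it the polynomial

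$$W_{ab}=Q_aP_b-Q_bP_a=Q_bR_a-Q_aR_b,\qquad\text{so that}\qquad \epsilon_a-\epsilon_b=\frac{W_{ab}}{Q_aQ_b}. \tag{5}$$

By (3), the degree of $W_{ab}$ is exactly $n_b-n_{a+1}$. We call this number the *length* of the step. In particular, $W_{a,a+1}$ is a nonzero constant, so $Q_a(1)$ and $Q_{a+1}(1)$ cannot both vanish. This is the fact on which the $2\times2$ steps of [2] rest.

If $b\ge a+2$, let $c$ be the largest index with $n_c\le(n_{a+1}+n_b)/2$. Then $a<c<b$, and each of $(a,c)$ and $(c,b)$ has at most half the length of $(a,b)$. We call this splitting *bisection*.

In the next two sections the operator plays no role. There $f$ may be any function with an expansion (2) at infinity which continues meromorphically to the closed discs under consideration.

## 3. Composite Steps of Arbitrary Length.

Let $\zeta=1/z-1$, so that $z=1$ corresponds to $\zeta=0$ and $z=\infty$ to $\zeta=-1$. Let $D_t=\{z:|\zeta|<t\}$, a disc on the Riemann sphere, and let $\Gamma_t$ be its boundary. For a function $g$ we write

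$$\|g\|_t=\max_{\Gamma_t}|g|,\qquad \operatorname{osc}_tg=\log\frac{\max_{\Gamma_t}|g|}{\min_{\Gamma_t}|g|},\qquad \mathcal M_t(g)=\frac1{2\pi}\int_{\Gamma_t}\log|g|\;d\arg\zeta .$$

Let $N_t(g)$ be the number of zeros of $g$ in $D_t\setminus\{\infty\}$, and let $p(t)$ be the number of poles of $f$ in $\overline D_t$. Both are counted with multiplicity. Whenever we choose a radius, we avoid $t=1$ and the countably many $t$ for which $\Gamma_t$ contains a pole of $f$ or an isolated zero of some $Q_j$, $R_j$ or $W_{ab}$.

We begin with an elementary minimum modulus estimate of Cartan type.

LEMMA 3.1. *If $g\not\equiv0$ is a rational function of degree $m$, then $\int_0^\infty\operatorname{osc}_tg\,dt/t\le10m$.*

*Proof.* As a function of $\zeta$, $g$ has at most $2m$ finite zeros and poles. One of modulus $s$ contributes at most $\log\big((t+s)/|t-s|\big)$ to $\operatorname{osc}_tg$. The integral of this against $dt/t$ is $\pi^2/2$ if $s>0$, and is zero if $s=0$. □

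We say that $(a,b)$ has *gain* $\lambda\ge0$ at *level* $w$ on $\Gamma_t$ if $w=\beta/|Q_b|^2$ for a constant $\beta>0$, and

$$|\epsilon_b|\le w,\qquad|\epsilon_a|\ge e^\lambda w\qquad\text{on }\Gamma_t. \tag{6}$$

Such a step reduces the error in the bilinear form for all the shifted systems $(z-K)x=r_0$ with $z\in\Gamma_t$. The special form of $w$ is what allows the property to pass to shorter steps.

LEMMA 3.2. *If $a\ge0$ and $(a,b)$ has length $\ell$ and positive gain on $\Gamma_t$, then $N_t(Q_b)+N_t(R_a)\le\ell+p(t)$.*

*Proof.* The function $W_{ab}/(Q_bR_a)=1-\epsilon_b/\epsilon_a$ has positive real part on $\Gamma_t$. It therefore has equally many zeros and poles in $D_t$, and at infinity it equals 1. Hence $N_t(Q_b)+N_t(R_a)$ equals $N_t(W_{ab})$ plus the number of poles of $R_a$ in $D_t$. □

The next lemma divides a gain between two substeps. The loss involves only the polynomials $W$, whose degrees are bounded by the length of the step, however large the degree of $Q_b$ may be.

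LEMMA 3.3. *Let $a<c<b$, let $\lambda_1,\lambda_2\ge0$, and put $\omega=\operatorname{osc}_tW_{ab}+\operatorname{osc}_tW_{ac}+\operatorname{osc}_tW_{cb}$. Suppose that $(a,b)$ has gain $\lambda\ge\lambda_1+\lambda_2+3\omega+5$ at level $w$ on $\Gamma_t$. If $(c,b)$ does not have gain $\lambda_2$ at level $w$, then $(a,c)$ has gain $\lambda_1$ at a level $w'$ with $w\le w'$ and $e^{\lambda_1}w'\le e^\lambda w$ on $\Gamma_t$.*

*Proof.* Let $X=\epsilon_a-\epsilon_b$, $Y=\epsilon_c-\epsilon_b$ and $H=W_{ab}W_{cb}/(W_{ac}Q_b^2)$. From (5),

$$\frac1Y=\frac1H+\frac1X,\qquad\frac{Q_c}{Q_b}=\frac{W_{ac}}{W_{ab}}\Big(1+\frac HX\Big). \tag{7}$$

These identities hold also for $a=-1$, with $1/X=0$. Put $\eta=e^{\lambda_2}$. On $\Gamma_t$ we have $|X|\ge(e^\lambda-1)w\ge8\eta e^\omega w$.

Suppose that $|H|\ge4\eta w$ on all of $\Gamma_t$. Then $|Y|\ge2\eta w$ by (7), and so $|\epsilon_c|\ge\eta w$, contrary to the assumption on $(c,b)$. Hence $|H|<4\eta w$ at some point. Since $|H|/w$ has oscillation at most $\omega$, it follows that $|H|\le4\eta e^\omega w\le|X|/2$ on $\Gamma_t$. Now (7) gives

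$$|\epsilon_c|\le2|H|+w\le9\eta e^\omega w,\qquad\operatorname{osc}_t(Q_c/Q_b)\le\omega+\log3 .$$

Choose $w'=\beta'/|Q_c|^2$ so that the minimum of $w'/w$ on $\Gamma_t$ is $9\eta e^\omega$. Then $|\epsilon_c|\le w'$ and $w'/w\le81\eta e^{3\omega}\le e^{\lambda-\lambda_1}$. In particular $|\epsilon_a|\ge e^{\lambda_1}w'$. □

By a *tree* we mean a finite binary tree of steps, in which each inner node $(a,b)$ has a left child $(a,c)$ and a right child $(c,b)$. Each leaf is assigned a nonnegative *cost*. The cost of an inner node on $\Gamma_t$ is the sum of the costs of its children plus $3\omega+5$, with $\omega$ as in Lemma 3.3. Thus the cost $E$ of the root satisfies

$$E\le\sum_{\text{leaves}}(\text{cost}+5)+6\sum_{\text{nodes}}\operatorname{osc}_tW_{ab}. \tag{8}$$

LEMMA 3.4. *Suppose that the root of a tree has cost $E$, and has gain $E$ at level $w$. Then some leaf has gain equal to its cost, at a level $w'$ with $w\le w'\le e^Ew$. Suppose that the root also has gain $E$ at a level $\hat w\ge e^Ew$. Then the two leaves can be chosen so that the one for $\hat w$ equals, or lies to the left of, the one for $w$.*

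*Proof.* Descend from the root. Move to the right child if it has gain equal to its cost at the current level. Otherwise move to the left child, with the level given by Lemma 3.3. Along the way the level does not decrease, and $e^{\text{cost}}$ times the level does not increase. This proves the first statement.

It also shows that every level in the descent from $\hat w$ is at least as large as every level in the descent from $w$. At a common node, if the descent from $\hat w$ moves right, then by (6) so does the descent from $w$. □

We now halve a step, and at the same time replace its ends by the ends of much shorter steps.

LEMMA 3.5. *Let $a\ge0$ and let $(a,b)$ have length at most $\ell$. Form a tree by $L\ge1$ rounds of bisection, leaving steps $(c,c+1)$ unsplit. Give each leaf cost 1, and let $E$ be the cost of the root on $\Gamma_t$. Suppose that $(a,b)$ has gain $\lambda$ at level $w$, and that $\lambda'=\lambda/2-3E\ge1$.*

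*Then there is a step $(a',b')$ with $a\le a'<b'\le b$, of length at most $\ell/2$, which has gain $\lambda'$ at a level $w'$ with $e^{\lambda'}w'\le e^\lambda w$. Moreover,*

$$N_t(Q_{b'}),\ N_t(R_{a'})\le2^{-L}\ell+p(t). \tag{9}$$

*Proof.* If $b=a+1$, keep the step and use Lemma 3.2. Otherwise put $\lambda^\circ=(\lambda-E)/2\ge2E$. By Lemma 3.3, one child of the root has gain $\lambda^\circ$ at a level $w^\circ$ with $e^{\lambda^\circ}w^\circ\le e^\lambda w$.

Apply Lemma 3.4 to the subtree of this child, whose cost is at most $E$, with the levels $w^\circ$ and $\hat w=e^{\lambda^\circ-E}w^\circ$. Let $b'$ be the right end of the leaf for $w^\circ$, and let $w'\le e^Ew^\circ$ be its level. Let $a'$ be the left end of the leaf for $\hat w$. Then $a'<b'$, and

$$|\epsilon_{b'}|\le w',\qquad e^{\lambda'}w'\le e^{\lambda^\circ-2E}w'\le\hat w\le\min\big(|\epsilon_{a'}|,\,e^\lambda w\big).$$

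Both leaves have gain 1 and length at most $2^{-L}\ell$, so (9) follows from Lemma 3.2. □

## 4. The Selection of a Good Iterate.

In this section we contract $\Gamma_t$ towards $z=1$. For a step satisfying (6), we call $\gamma=e^\lambda\beta$ its *upper constant*.

LEMMA 4.1. *Let $a\ge0$, let $(a,b)$ have gain $\lambda$ on $\Gamma_t$, and suppose that $p(t)+2N_t(Q_b)+N_t(R_a)\le m$. There are polynomials $h_1,h_2$ in $\zeta$, of total degree at most $m$, with the following property. For $t'=te^{-s}<t$, the step has gain*

$$\lambda-m(s+1)-\operatorname{osc}_{t'}h_1-\operatorname{osc}_{t'}h_2$$

*on $\Gamma_{t'}$ whenever this number is nonnegative, and its upper constant does not increase.*

*Proof.* Let $g_1=Q_bR_b$ and $g_2=Q_a/(Q_b^2R_a)$. Condition (6) says that $\|g_1\|_t\le\beta$ and $\|g_2\|_t\le1/\gamma$. Both functions are regular at infinity, by (3).

Let $h_i$ be the monic polynomial in $\zeta$ whose zeros are the poles of $g_i$ in $D_t$, and let $m_i$ be its degree. Then $m_1+m_2\le m$. The maximum principle gives $|g_ih_i|\le(2t)^{m_i}\|g_i\|_t$ in $D_t$. Since $\|h_i\|_{t'}\ge(t')^{m_i}$, we obtain

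$$\|g_i\|_{t'}\le\|g_i\|_t\exp\big(m_i(s+1)+\operatorname{osc}_{t'}h_i\big).$$

Increase $\beta$ and decrease $\gamma$ accordingly. □

To bound a residual, we must compare $Q_d(1)$ with the size of $Q_d$ on the original circle. For a step with $a\ge0$, gain at least 1 and upper constant $\gamma$, define on the whole plane

$$\Phi=\max\big(|Q_b|,\ \gamma|Q_a/W_{ab}|\big).$$

Put $v=\gamma/|Q_b|^2=e^\lambda w$. On $\Gamma_t$ we have $|\epsilon_a-\epsilon_b|\ge|\epsilon_a|/2\ge v/2$, and therefore

$$\gamma|Q_a/W_{ab}|\le2|Q_b|\,v/|\epsilon_a|\le2|Q_b|. \tag{10}$$

LEMMA 4.2. *Let $0\le a\le a'<b'\le b$, and let $(a,b)$ have length $\ell$. Suppose that $(a,b)$ and $(a',b')$ both have gain at least 1 on $\Gamma_t$, and that $v'\le v$ there. Then for $t_*\ge t$,*

$$\mathcal M_{t_*}(\Phi')-\mathcal M_t(Q_{b'})\le\mathcal M_{t_*}(\Phi)-\mathcal M_t(Q_b)+3\ell\log(t_*/t)+3 .$$

*Proof.* For $a\le j\le b$, (5) gives $W_{ab}Q_j=W_{jb}Q_a+W_{aj}Q_b$, where $W_{jj}=0$. Hence $|Q_j|\le G_j\Phi$ and $\Phi'\le G\Phi$, where

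$$G_j=\frac{|W_{jb}|}\gamma+\frac{|W_{aj}|}{|W_{ab}|},\qquad G=\max\Big(G_{b'},\ \frac{\gamma'G_{a'}}{|W_{a'b'}|}\Big).$$

On $\Gamma_t$, again by (5),

$$G_j=\Big|\frac{Q_j}{Q_b}\Big|\left(\frac{|\epsilon_j-\epsilon_b|}v+\frac{|\epsilon_a-\epsilon_j|}{|\epsilon_a-\epsilon_b|}\right)\le4\Big|\frac{Q_j}{Q_b}\Big|\Big(1+\frac{|\epsilon_j|}v\Big).$$

Since $|\epsilon_{b'}|\le v$, this gives $G_{b'}\le8|Q_{b'}/Q_b|$. Using (10) for $(a',b')$, it also gives

$$\frac{\gamma'G_{a'}}{|W_{a'b'}|}\le8\Big|\frac{Q_{b'}}{Q_b}\Big|\Big(\frac{v'}{|\epsilon_{a'}|}+\frac{v'}v\Big)\le16\Big|\frac{Q_{b'}}{Q_b}\Big| .$$

Thus $\mathcal M_t(G)\le\mathcal M_t(Q_{b'})-\mathcal M_t(Q_b)+3$.

Now $U=z^{-3\ell}W_{ab}W_{a'b'}$ is a polynomial in $\zeta$, so $\mathcal M_t(U)$ is nondecreasing in $t$. The function $G|U|$ is a maximum of sums of moduli of polynomials in $\zeta$ of degree at most $3\ell$. Its logarithm is subharmonic, and $\mathcal M_t(GU)$ is a convex function of $\log t$ with slope at most $3\ell$. Hence $\mathcal M_{t_*}(G)\le\mathcal M_t(G)+3\ell\log(t_*/t)$, and the lemma follows. □

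Let $q_j=z^{-n_j}Q_j$. This is a polynomial in $\zeta$ of degree at most $n_j$, and its value at $\zeta=0$ is $Q_j(1)$. It has $N_t(Q_j)$ zeros in $D_t$, and $\mathcal M_t(q_j)=\mathcal M_t(Q_j)+n_j\log^+t$.

THEOREM 4.3. *There are absolute constants $\Lambda$ and $C_1$ with the following property. Let $n\ge1$ and $a\ge0$. Suppose that $(a,b)$ has length at most $n$ and gain $\Lambda n$ on $\Gamma_{t_*}$, and that*

$$p(t_*e^{-k})\le4^{-k}n\qquad\text{for }k=0,1,2,\dots. \tag{11}$$

*Then there is an index $d$ with $a<d\le b$, $Q_d(1)\ne0$ and $\mathcal M_{t_*}(q_d)\le\log|Q_d(1)|+C_1n$.*

*Proof.* Put $\ell_k=2^{-k}n$. Let $\kappa$ be the least integer $k\ge0$ with $2^{-2k-1}n<1$, so that $n\ge2^{2\kappa-1}$. For $0\le k\le\kappa+1$ we construct radii $t_k$ and nested steps $(a_k,b_k)$, of length at most $\ell_k$ and with gain $\lambda_k\ge1$ on $\Gamma_{t_k}$, such that

$$N_{t_k}(Q_{b_k}),\ N_{t_k}(R_{a_k})\le3\cdot4^{-k}n,\qquad k\le\log(t_*/t_k)\le2k^4. \tag{12}$$

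For $k=0$ we take the given step and $t_0=t_*$. Then (12) holds by Lemma 3.2 and (11).

Suppose that stage $k\le\kappa$ has been reached. Lemma 4.1 applies with $m=10\cdot2^{-k}\ell_k$, and provides $h_1$ and $h_2$. Form the tree of Lemma 3.5 for $(a_k,b_k)$, with $L=k+1$. The lengths of its nodes sum to at most $(k+2)\ell_k$. It has at most $2^{k+1}\le4^{k-\kappa+1}\ell_k$ leaves.

We now average over $s\in[1,\,1+(k+1)^3]$. By Lemma 3.1, there is an $s$ in this interval such that, at the radius $t_{k+1}=t_ke^{-s}$,

$$\operatorname{osc}h_1+\operatorname{osc}h_2+\sum_{\text{nodes}}\operatorname{osc}W\le\frac{10\big(m+(k+2)\ell_k\big)}{(k+1)^3}\le\frac{120\,\ell_k}{(k+1)^2}.$$

Move to $\Gamma_{t_{k+1}}$ by Lemma 4.1, and apply Lemma 3.5 there to obtain $(a_{k+1},b_{k+1})$. By (8), the resulting gain satisfies

$$\frac{\lambda_{k+1}}{\ell_{k+1}}\ge\frac{\lambda_k}{\ell_k}-c\left(\frac{(k+1)^3}{2^k}+\frac1{(k+1)^2}+4^{k-\kappa}\right),$$

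where $c$ is an absolute constant. The sum of the subtracted terms over $0\le k\le\kappa$ has an absolute bound. Let $\Lambda$ be that bound plus 4. Then $\lambda_{k+1}\ge4\ell_{k+1}\ge1$, which justifies the use of both lemmas. By (9) and (11), the new zero counts are at most $2^{-2k-1}n+4^{-k-1}n=3\cdot4^{-k-1}n$. The bounds on $t_{k+1}$ in (12) follow from the range of $s$. This completes the construction.

Let $d=b_{\kappa+1}$ and $t=t_{\kappa+1}$. By (11), $p(t)<1$, so $p(t)=0$. Then (9) gives $N_t(Q_d)\le2^{-2\kappa-1}n<1$. Thus $q_d$ has no zeros in $D_t$, and $\mathcal M_t(q_d)=\log|Q_d(1)|$.

It remains to compare $\mathcal M_t(q_d)$ with $\mathcal M_{t_*}(q_d)$. Define

$$\tau_k=\mathcal M_{t_*}(\Phi_k)-\mathcal M_{t_k}(Q_{b_k})+n_{b_k}(\log^+t_*-\log^+t_k).$$

Then $\tau_k\ge\mathcal M_{t_*}(q_{b_k})-\mathcal M_{t_k}(q_{b_k})$, and $\tau_0\le\log2$ by (10).

During a contraction $\Phi$ does not increase. By Jensen's formula for $q_{b_k}$, the contraction therefore increases $\tau$ by at most $sN_{t_k}(Q_{b_k})$. During a halving $n_b$ does not increase, and Lemma 4.2 applies. Hence

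$$\tau_{k+1}\le\tau_k+6(k+1)^34^{-k}n+6(k+1)^42^{-k}n+3 .$$

Summing over $k\le\kappa$ gives $\tau_{\kappa+1}\le C_1n$, with $C_1$ absolute. □

The next theorem supplies the initial step. We fix

$$\theta=e^{-2\Lambda-500},\qquad C_2=2e^{2C_1},\qquad C=20C_2/\theta. \tag{13}$$

THEOREM 4.4. *Let $S\subset(0,\infty)\setminus\{1\}$ be a compact set with $\int_Sdt/t\ge1$. Suppose that there are $M,\delta>0$ and an index $a\ge0$ such that, for all $t\in S$ and all $j\ge0$,*

$$\|R_j\|_t\le M\theta^{n_{j+1}}\|Q_j\|_t,\qquad\|R_a\|_t\ge M\delta\|Q_a\|_t. \tag{14}$$

*Suppose also that (11) holds with $t_*=\max S$ and $n=n_{a+1}$. Then there are $d>a$ and $t\in S$ such that*

$$n_d\le\lceil\log(1/\delta)\rceil,\qquad\|q_d\|_t\le C_2^{n_d}|Q_d(1)| .$$

*Proof.* Let $n=\lceil\log(1/\delta)\rceil$, and let $b$ be the largest index with $n_b\le n$. By (14), $\delta\le\theta^{n_{a+1}}$. Hence $n_{a+1}\le n$ and $b>a$.

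We build a tree with root $(-1,b)$. Split the root at $a$, and make $(-1,a)$ a leaf of cost 0. Put $b_0=b$. Given $b_i>a$, let $b_{i+1}$ be the least index $c\ge a$ with $n_{c+1}\ge n_{b_i}/2$. If $b_{i+1}=a$, stop. Otherwise $n_{b_{i+1}}<n_{b_i}/2$, and we split $(a,b_i)$ at $b_{i+1}$. Give the leaf $(b_{i+1},b_i)$ the cost $\Lambda n_{b_i}$.

The costs of the leaves sum to at most $2\Lambda n$. There are at most $2n$ leaves, and the lengths of all nodes sum to at most $6n$. By Lemma 3.1, there is a $t\in S$ for which the oscillations in (8) sum to at most $60n$. For this radius, $E\le(2\Lambda+370)n$. Since $W_{-1,b}=Q_b$, we also have $\operatorname{osc}_tQ_b\le60n$.

As $\epsilon_{-1}=\infty$ and $n_{b+1}>n$, the root has every gain at the level $w=M\theta^n\|Q_b\|_t^2/|Q_b|^2$. Moreover,

$$e^Ew\le M\theta^ne^{(2\Lambda+490)n}=Me^{-10n}<M\delta\le\|\epsilon_a\|_t .$$

So the leaf given by Lemma 3.4 cannot be $(-1,a)$. It is some $(b_{i+1},b_i)$, and has gain $\Lambda n_{b_i}$.

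Apply Theorem 4.3 to this step on $\Gamma_t$, with $n_{b_i}\ge n_{a+1}$ in place of $n$. The resulting index satisfies $n_{b_i}/2\le n_d\le n_{b_i}\le n$. Factoring $q_d$ shows that $\|q_d\|_t\le2^{n_d}\exp\mathcal M_t(q_d)$, and the stated bound follows. □

## 5. A Convergence Result.

We use the classical error formula for Padé approximants. Let $q$ be a polynomial of degree less than $n_{j+1}$. Then $qR_j$ vanishes at infinity, and Cauchy's formula gives

$$q(z)R_j(z)=\frac1{2\pi i}\oint\frac{q(y)Q_j(y)f(y)}{z-y}\,dy, \tag{15}$$

where the contour surrounds the finite singularities of $qf$ but not $z$.

For $0<\sigma<1/C$, put $t_0=\theta/(10\sigma)\ge2$. If $t_0\le t\le e^2t_0$, then $\Gamma_t$ encloses the disc $|z|\le\sigma$, and

$$\sigma/\theta\le|z|\le20\sigma/\theta\qquad\text{on }\Gamma_t. \tag{16}$$

Consequently, for these radii the conclusion of Theorem 4.4 implies

$$\max_{|z|=\sigma}|Q_d(z)|\le(C\sigma)^{n_d}|Q_d(1)|. \tag{17}$$

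LEMMA 5.1. *Let $0<\sigma<1/C$. Suppose that $f$ is not rational, is meromorphic for $|z|\ge\sigma$, and has no pole on $|z|=\sigma$ or at $z=1$. Then (17) holds for infinitely many $d$.*

*Proof.* Let $h$ be the monic polynomial whose zeros are the poles of $f$ in $|z|>\sigma$. For large $j$, take $q=z^{n_{j+1}-1-\deg h}h$ in (15). On any compact subset of $|z|>\sigma$ which is free of poles, we obtain

$$|R_j(z)|\le M(\sigma/|z|)^{n_{j+1}}\max_{|y|=\sigma}|Q_j(y)|. \tag{18}$$

After increasing $M$, this holds for all $j$.

Choose a compact set $S\subset[t_0,e^2t_0]$ with $\int_Sdt/t\ge1$ whose circles avoid the poles. By (16) and (18), the first inequality in (14) holds. For each $a$, the second holds with some $\delta>0$, because $R_a\not\equiv0$. There are finitely many poles and none is at 1, so (11) holds once $n_{a+1}$ is large. Theorem 4.4 thus gives an index $d>a$ satisfying (17), for every large $a$. □

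We call an eigenvalue of $K$ *hidden* if it has an eigenvector which lies in the closed span of $r_0,Ar_0,A^2r_0,\dots$ and is orthogonal to $\tilde r_0$. Our main result is the following.

THEOREM 5.2. *Let $A=I-K$ be a bounded invertible operator on a Hilbert space. Let $0\le\rho<1/C$, where $C$ is the absolute constant in (13). Suppose that the spectrum of $K$ in $|z|>\rho$ consists of isolated eigenvalues of finite algebraic multiplicity, none of which is hidden. If the Lanczos process does not terminate, then*

$$\liminf_{k\to\infty}\|r_k\|^{1/k}\le C\rho .$$

*Proof.* Choose $\sigma\in(\rho,1/C)$ so that $K$ has no spectrum on $|z|=\sigma$. The function (2) then satisfies the hypotheses of Lemma 5.1. Below, $M$ denotes constants independent of $d$.

Write $r_0=r'+r''$, using the spectral projections for $|z|<\sigma$ and $|z|>\sigma$. The Cauchy integral for $Q_d(K)r'$ gives

$$\|Q_d(K)r'\|\le M\max_{|z|=\sigma}|Q_d|.$$

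The vectors $K^ir''$ span a space $\mathcal Y$ of finite dimension $m$. By Runge's theorem, the outer spectral projection is a limit of polynomials in $K$. Hence $\mathcal Y$ lies in the closed Krylov space of $r_0$.

The vectors $y\in\mathcal Y$ with $\langle\tilde r_0,K^iy\rangle=0$ for $0\le i<m$ form a $K$-invariant subspace. If this subspace were nonzero, it would contain an eigenvector of a hidden eigenvalue. Therefore

$$\|y\|\le M\sum_{i<m}|\langle\tilde r_0,K^iy\rangle|\qquad\text{for }y\in\mathcal Y .$$

Take $y=Q_d(K)r''$, with $n_d\ge m$. Since $\mathcal L(z^iQ_d)=0$ for $i<m$, we have $\langle\tilde r_0,K^iy\rangle=-\langle\tilde r_0,K^iQ_d(K)r'\rangle$. Hence $\|y\|\le M\|Q_d(K)r'\|$.

By (4) and (17), $\|r_{n_d}\|\le M(C\sigma)^{n_d}$ for infinitely many $d$. Now let $\sigma$ decrease to $\rho$. □

If the spectral radius of $K$ is below $1/C$, we may take $\rho$ equal to it, and the condition on hidden eigenvalues is void.

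COROLLARY 5.3. *Let $A=I-K$ be invertible, with $K$ compact, and suppose that the Lanczos process does not terminate. If none of the finitely many eigenvalues of $K$ with $|z|>1/(2C)$ is hidden, then a subsequence of the iterates converges geometrically to $x$. If no nonzero eigenvalue is hidden, then $\liminf\|r_k\|^{1/k}=0$.*

*Proof.* Take $\rho=1/(2C)$ and $\rho=0$, respectively. □

An example is the continuous form of the model problem of [2], the operator $-\Delta u+\beta u_x$ with Dirichlet conditions. When preconditioned by $-\Delta$, it is an invertible compact perturbation of the identity on $H^{-1}(\Omega)$ for every real $\beta$.

For a matrix the Lanczos process always terminates, so a useful statement must be quantitative and independent of the dimension. At a computed index $k=n_a$, let $\phi_k=Q_a/Q_a(1)$ and

$$\chi_k=\frac{|\mathcal L(\phi_k^2)|}{\|\tilde r_0\|\,\|r_0\|\max_{|z|=\rho}|\phi_k(z)|^2}.$$

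The numerator is $|\langle\tilde r_k,r_k\rangle|$, the inner product whose vanishing signals a serious breakdown.

THEOREM 5.4. *Let $A$ be a matrix of any order, or an operator, with $\|I-A\|\le\rho$ and $0<\rho<1/C$. Let $r_0$ and $\tilde r_0$ be any nonzero vectors. If $k$ is a computed index with $\chi_k>0$, then there is a computed index $j$ such that*

$$k<j\le C(k+1)+\log(1/\chi_k),\qquad\|r_j\|\le(C\rho)^j\|r_0\| .$$

*Proof.* Normalize so that $\|r_0\|=\|\tilde r_0\|=1$. Take $\sigma=\rho$ and $S=[t_0,e^2t_0]$. By von Neumann's inequality, $\|q(K)\|\le\max_{|z|=\rho}|q|$ for every polynomial $q$. Summing the series (3) and using (16), we obtain the first inequality in (14) with $M=2/\rho$. There are no poles, so (11) holds.

Let $k=n_a$. The number $\mathcal L(Q_a^2)$ is the coefficient of $1/z$ in $Q_aR_a$. By (16), for $t\in S$,

$$|\mathcal L(Q_a^2)|\le\frac{20\rho}\theta\|Q_a\|_t\|R_a\|_t,\qquad\|Q_a\|_t\le\Big(\frac{20}\theta\Big)^k\max_{|z|=\rho}|Q_a| .$$

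So the second inequality in (14) holds with $\delta=\frac12\chi_k(\theta/20)^{2k+1}$. Take $j=n_d$, with $d$ from Theorem 4.4. The bound on $j$ follows from the value of $\delta$. The bound on $r_j$ follows from (17) and von Neumann's inequality. □

Near breakdown enters this result at one index only. It lengthens the wait by a logarithm, and does not appear in the residual bound.

Finally, we state the consequence for Padé approximation. Let $[n/n]$ denote the diagonal Padé approximant at the origin of a function $F$.

THEOREM 5.5. *Let $F$ be analytic at 0.*

*(a) If $F$ is meromorphic in the unit disc, $|\xi|<1/C$, and $\xi$ is not a pole, then*
$$\liminf_{n\to\infty}|F(\xi)-[n/n](\xi)|^{1/n}\le C|\xi|^2 .$$

*(b) If $F$ is single valued and analytic outside a closed set of logarithmic capacity zero, then this lower limit is zero at every finite point $\xi$ outside that set. This applies in particular when $F$ is meromorphic in the plane.*

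*Proof.* We may assume that $\xi\ne0$ and that $F$ is not rational. Put $f(z)=F(\xi/z)-F(0)$. Then $F(\xi)-[n_j/n_j](\xi)=R_j(1)/Q_j(1)$.

For (a), use Lemma 5.1 with $\sigma$ slightly larger than $|\xi|$. By (17), and (18) at $z=1$, the error is at most $M(C\sigma^2)^{n_d}$ for infinitely many $d$. Let $\sigma$ decrease to $|\xi|$.

For (b), $f$ is analytic outside a compact set $Z$ of capacity zero, and $1\notin Z$. Choose $t_*\le1/2$ so that $\overline D_{t_*}$ is at distance $\Delta>0$ from $Z$. Let $S=[t_*/e,t_*]$.

Given $\eta>0$, there is a monic polynomial $u$ with zeros in $Z$ such that $|u|<\eta^{\deg u}$ on $Z$. If $Z$ is infinite, a Fekete polynomial of high degree will do. In (15), let $q$ be the largest admissible power of $u$. Use a contour within distance $\Delta/2$ of $Z$ on which the bound for $u$ still holds. On this contour $|Q_j|\le B^{n_j}\|Q_j\|_t$ for $t\in S$, where $B\ge1$ does not depend on $\eta$. Hence

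$$\|R_j\|_t\le M(B\eta/\Delta)^{n_{j+1}}\|Q_j\|_t .$$

For small $\eta$, Theorem 4.4 applies with every $a$. Since $|z|\le2$ on $\overline D_{t_*}$, it gives $\|Q_d\|_t\le(2C_2)^{n_d}|Q_d(1)|$ for infinitely many $d$, each with some $t\in S$. The maximum principle then gives $|R_d(1)/Q_d(1)|\le M(2C_2B\eta/\Delta)^{n_d}$. Let $\eta\to0$. □

Thus the Nuttall–Pommerenke theorem has no exceptional points if one asks only for a convergent subsequence. The subsequence depends on $\xi$, and we make no claim of uniform convergence.

## 6. The Role of the Hypotheses.

The linear dependence on $\rho$ in Theorem 5.2 cannot be improved. Let $K$ be $\rho$ times the unilateral shift on $\ell^2$, and let $r_0=e_0$. By the Cauchy–Schwarz inequality, every polynomial $\phi$ of degree at most $k$ with $\phi(1)=1$ satisfies $\|\phi(K)r_0\|\ge\rho^k\sqrt{1-\rho^2}$.

We next show that the lower limit cannot be replaced by a limit, even if composite steps of any fixed size are allowed. The construction follows the classical method of producing spurious Padé poles [18].

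THEOREM 6.1. *On $\ell^2$, let $Ke_i=w_ie_{i+1}$ with $0<w_i\to0$, and let $r_0=e_0$. There is a dense $G_\delta$ set of shadow vectors for which every index is computed and, for every $m$, there are $m$ consecutive indices with $\|r_k\|>m$.*

*Proof.* Index $k$ is computed when the $k\times k$ matrices $(\mu_{i+j})$ and $(\mu_{i+j}-\mu_{i+j+1})$ are nonsingular. This is an open and dense condition on $\tilde r_0$. Having $m$ consecutive computed indices with $\|r_k\|>m$ is also an open condition. By Baire's theorem, it suffices to show that it is dense.

Start from a shadow vector of finite support whose last nonzero moment is $\mu_{N-1}$. Let $\nu$ be the unit mass at 1 plus $\eta$ times Lebesgue measure on $[-\frac12,\frac12]$. Let $\nu_i$ be its moments and $g_j$ its monic orthogonal polynomials. For $j\ge1$,

$$0<g_j(1)^2\le\int g_j^2\,d\nu\le\int(z-1)^2z^{2j-2}\,d\nu\le3\eta .$$

Perturb the shadow vector so that $\mu_{2N+i}=\varepsilon\nu_i$ for $0\le i<2m$. The leading Hankel block of order $N$ is nonsingular. For $1\le j\le m$, its Schur complement in the Hankel matrix of order $N+j$ is $\varepsilon(\nu_{i+l})+O(\varepsilon^2)$. So for small $\varepsilon$ the Lanczos polynomial of degree $N+j$ exists, and it tends to $z^Ng_j$ as $\varepsilon\to0$.

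Every monic $Q$ of degree $k$ satisfies $\|Q(K)e_0\|\ge w_0\cdots w_{k-1}$. Taking first $\eta$ and then $\varepsilon$ small, we obtain $\|r_{N+j}\|>m$ for $1\le j\le m$. □

Here $K$ is compact and has no eigenvalues. Corollary 5.3 therefore gives $\liminf\|r_k\|^{1/k}=0$ for these same shadow vectors.

Our last example shows that the cluster must be small. It also shows that there must be only one cluster, although GMRES converges superlinearly in the example.

THEOREM 6.2. *Let $1/3<\rho<1$. There is a self-adjoint $A$ with $\|I-A\|\le\rho$, whose spectrum has only two accumulation points, and there are $r_0$ and $\tilde r_0$ with the following properties. Every index is computed, no eigenvalue is hidden, and $\|r_k\|\to\infty$.*

*Proof.* Choose $\eta>0$ so small that $\alpha=(2\rho-3\eta)/(1-\rho+2\eta)>1$. Let $K$ be diagonal, with the simple eigenvalues $\pm z_i$, where $z_i=\rho-\eta2^{-i}$ for $i\ge1$. Let the components of $r_0$ at $\pm z_i$ be $2^{-i}$, and give $\tilde r_0$ positive components. Then $\mathcal L$ is integration against a positive measure on $[-\rho,\rho]$ with infinite support. So every index is computed, and all zeros of $Q_k$ lie in this interval.

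Fix the components of $\tilde r_0$ at the points $z_i$. We choose those at the points $-z_i$ successively. If only the first $m$ of them were nonzero, then by the separation property of orthogonal polynomials each $Q_k$ would have at most $m$ zeros below $\rho-\eta$. By continuity, we can require the later components to be so small that $Q_k$ has at most $m$ zeros below $\rho-2\eta$ for all $k\le(m+1)^3$. We impose this for every $m$.

Let $m^3\le k\le(m+1)^3$. One of the points $-z_1,\dots,-z_{m+1}$ is at distance at least $\eta2^{-m-2}$ from all the zeros below $\rho-2\eta$. At this point, every other zero contributes a factor of modulus at least $\alpha$ to $Q_k/Q_k(1)$. Therefore

$$\|r_k\|\ge2^{-m-1}\,(\eta2^{-m-3})^m\,\alpha^{k-m},$$

which tends to infinity because $m^2=o(k)$. □

The supremum of the cluster radii which guarantee a convergent subsequence thus lies between $1/C$ and $1/3$. We do not know its value.
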